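\documentclass[amsmath,amssymb]{revtex4}
\usepackage{bm}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}
\newcommand{\erf}{\mathop{\rm erf}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Lossy compression using a parity tree: \\ stable encoders and the cost of permutation symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lossy compression of unbiased Boolean messages is studied for a parity tree with $K$ hidden units, binary weights and Gaussian inputs.
We ask how much of the tree is of use to a stable encoder, meaning one whose codeword overlaps concentrate when a final segment of the message is redrawn.
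The dependence of the encoder on the inputs is unrestricted.
For code rate $R\le1$ and infinite code length, we prove that the least distortion of a stable encoder is $1/2-\Theta(\sqrt{R/K})$, with universal constants.
Hebb learning in a single hidden unit already attains this order.
If the overlaps must also be equal in all hidden units, the least distortion is $1/2-\Theta(RK^{-2/3})$ for large $K$ and $K^{-1/2}\le R\le1$.
The encoder attaining this order uses exhaustive preprocessing of the inputs.
Thus, at a fixed rate and large $K$, a good stable encoder has to break the permutation symmetry of the hidden units.
\end{abstract}
\maketitle

\section{introduction}

Statistical mechanics has suggested several families of codes for lossy compression.
Among them are codes built from sparse matrices \cite{Murayama2003} and from a nonmonotonic perceptron \cite{Hosaka2002}.
Mimura and Okada \cite{Mimura2006} used tree-like networks with $K$ hidden units as decoders.
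Their replica symmetric calculation gives the Shannon bound for the parity tree with $K\ge2$, and the solution is locally stable for $K\ge3$.
For the committee tree it leaves a gap for every $K$.

Two further observations in \cite{Mimura2006} motivate the present work.
One is that the permutation symmetry of the hidden units is unbroken in their solution.
The other is that a codeword of the parity tree has $2^{K-1}$ equivalent copies, so that a large $K$ might make encoding easier.
Later experiments on related trees found belief propagation to be of limited use \cite{Mimura2011}.
We ask two quantitative questions.
How many hidden units' worth of rate can an encoder exploit?
Does it lose anything by treating the units alike?

We answer both, up to universal constant factors, for stable encoders.
Barriers to stable algorithms originate in the overlap gap property \cite{Gamarnik2017}, which has been studied for the symmetric binary perceptron \cite{Gamarnik2022} and the square wave perceptron \cite{Benedetti2025}.
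Huang and Sellke introduced overlap concentration and a branching form of the argument \cite{Huang2021}.
Using an idea of Subag \cite{Subag2018}, they extended it to multi-species spherical spin glasses \cite{Huang2023}.
There they found numerically that the best algorithm for a symmetric two-species model can be asymmetric.
Huang, Sellke and Sun \cite{Huang2026} characterized the performance of Lipschitz algorithms for perceptron models.
Montanari and Zhou \cite{Montanari2026} treated the algorithmic side of multi-index models.

To our knowledge, these works do not give the dependence on $K$ for a parity tree.
Their barriers also require stability with respect to the disorder.
This is too strong a requirement in compression, because the inputs are fixed before any message arrives and can be preprocessed once at any cost.
We assume stability with respect to the message only.

At a fixed rate $R\le1$, we prove that the best stable encoder lowers the distortion below $1/2$ by an amount of order $K^{-1/2}$.
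For stable encoders with equal overlaps in all hidden units, the order is $K^{-2/3}$ when $K$ is large.
The advantage of breaking the symmetry is therefore unbounded.
The replica method is not used.

\section{lossy compression}

The message $\vec y=(y^1,\dots,y^M)$ is uniform on $\{\pm1\}^M$.
A codeword $\vec s=(\vec s_1,\dots,\vec s_K)\in\{\pm1\}^N$ consists of $K$ blocks of length $n=N/K$.
The inputs $\vec x_l^\mu\in\mathbb R^n$ are independent standard Gaussian vectors, known to the encoder and the decoder.
For $\vec v,\vec v'\in\mathbb R^N$, the fields and overlaps of unit $l$ are
\begin{equation}
u_l^\mu(\vec v)=\frac{\vec x_l^\mu\cdot\vec v_l}{\sqrt n},\qquad
\langle\vec v,\vec v'\rangle_l=\frac{\vec v_l\cdot\vec v'_l}{n},
\end{equation}
and we write $u^\mu=(u^\mu_1,\dots,u^\mu_K)$.
The parity tree reproduces the message as
\begin{equation}
\hat y^\mu(\vec s)=\prod_{l=1}^K\sgn u_l^\mu(\vec s).
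\end{equation}
The committee tree, with $K$ odd, takes the majority of these signs instead.

An encoder assigns to each realization of the inputs a map ${\cal F}:\{\pm1\}^M\to\{\pm1\}^N$.
Its computational cost is not restricted, and any random seed is regarded as fixed together with the inputs.
We measure its Hamming distortion $D$ by the {\it gain}
\begin{equation}
\theta=1-2D=\frac1M\,\E\sum_{\mu=1}^M y^\mu\hat y^\mu({\cal F}(\vec y)),
\end{equation}
where the average is over the message alone.

We let $N,M\to\infty$ with $K$ and the code rate $R=N/M$ fixed.
A statement holds {\it with high probability} (w.h.p.) if its probability tends to one.
The letters $c,C,K_0$ denote positive universal constants, and $c,C$ may change from line to line.
The rate distortion function $R(D)=1-h_2(D)$, where $h_2$ is the binary entropy in bits, lies between $\theta^2/(2\ln2)$ and $\theta^2$.
An ideal code of rate $R\le1$ therefore has a gain of order $\sqrt R$.

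\section{compression using stable encoders}

For $0\le\tau\le M$, let $\vec y$ and $\vec y'$ be uniform messages that share their first $\tau$ bits and are otherwise independent.
With the inputs fixed, put
\begin{equation}
Q_l(\tau)=\langle{\cal F}(\vec y),{\cal F}(\vec y')\rangle_l,\qquad
t_l(\tau)=1-\E Q_l(\tau),\qquad
\eta=\max_{l,\tau}{\rm Var}\,Q_l(\tau).
\end{equation}
We call the encoder {\it stable} if $\eta\to0$ in probability.
This is the overlap concentration of \cite{Huang2021,Huang2023}, imposed on the message only.

We call a stable encoder {\it symmetric} if, in addition,
\begin{equation}
\max_{l,l',\tau}|t_l(\tau)-t_{l'}(\tau)|\to0
\end{equation}
in probability.
This is the counterpart for encoders of the ansatz in \cite{Mimura2006} that all units have the same order parameter.
It holds if the law of the encoder is invariant under relabelling the units and the curves $t_l$ are self-averaging, uniformly in $\tau$.

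A weak form of continuity implies stability.
Suppose that, on a set of messages of probability $1-o(1)$, any two messages within Hamming distance $M^{2/3}$ have codewords within distance $o(N)$.
If ${\rm Var}\,Q_l(\tau)$ did not vanish, $Q_l(\tau)$ would take separated values on two sets of pairs of such messages, each set having probability bounded below.
By concentration of measure on the cube, these sets would be within distance $O(\sqrt M)$, which is a contradiction.

The continuity condition holds for $s_i=\sgn(a_i(\vec y)-\omega_i)$ whenever $\vec a(\vec y)\in[-1,1]^N$ has a bounded Euclidean Lipschitz constant and the seeds $\omega_i$ are independent and uniform on $[-1,1]$.
Hence a fixed number of message passing steps with Lipschitz updates, rounded in this way, is a stable encoder.
Its starting point may be any function of the inputs.

\section{analytical evaluation}

We allow $R>1$, since this range is relevant to the storage problem.

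\subsection{Parity tree with a general stable encoder}

\begin{theorem}\label{th:general}
Let $K\ge1$ and $0<R\le K^{2/3}$.
Every stable encoder for the parity tree satisfies
\begin{equation}
\theta\le C\left(\sqrt{R/K}+RK^{-2/3}\right)\quad\mbox{w.h.p.}
\end{equation}
Some stable encoder satisfies $\theta\ge c(\sqrt{R/K}+RK^{-2/3})$ w.h.p.
\end{theorem}

The upper bound is proved in Appendix \ref{app:upper} and the lower bound in Appendix \ref{app:lower}.

For $R\le1$ the first term dominates.
Thus an ideal code with only $CN/K$ bits, the weights of a bounded number of hidden units, does as well as any stable encoder.
The order is attained by freezing $K-1$ units and applying the Hebb rule to the remaining one, which gives
\begin{equation}
\theta\to\erf\sqrt{\frac{R}{\pi K}}.
\label{eq:hebb}
\end{equation}

The theorem also shows that a stable encoder cannot reach $D\le1/4$ when $R\le cK^{2/3}$.
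It therefore stores at most $O(K^{-2/3})$ patterns per weight, whereas the replica value of the capacity is one for $K\ge2$ \cite{Barkai1991}.

\subsection{Parity tree with a symmetric stable encoder}

\begin{theorem}\label{th:symmetric}
Let $K\ge K_0$ and $K^{-1/2}\le R\le K^{2/3}$.
Every symmetric stable encoder for the parity tree satisfies
\begin{equation}
\theta\le CRK^{-2/3}\quad\mbox{w.h.p.}
\end{equation}
Some symmetric stable encoder satisfies $\theta\ge cRK^{-2/3}$ w.h.p.
\end{theorem}

The proof is given in the same two appendices.
The encoder in the second statement performs an exhaustive search that depends only on the inputs.
After this search, each message is encoded in $O(MN)$ operations.

At a fixed rate, permutation symmetry costs a factor of order $K^{1/6}$ in the gain, and a factor of order $K^{1/3}$ in the useful rate $R(D)$.
The two theorems give the same order once $R$ is of order $K^{1/3}$ or more.

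\subsection{Comparison with exhaustive search and with the committee tree}

\begin{proposition}\label{pr:compare}
Let $0<R\le1$.
\par\noindent
(a) For the parity tree with any $K\ge2$, the encoder that minimizes the distortion has $\theta\ge c\sqrt R$ w.h.p.
\par\noindent
(b) For the committee tree with any odd $K$, the Hebb rule is a symmetric stable encoder with $\theta\ge c\sqrt R$ w.h.p.
\end{proposition}

Both parts are routine (see Appendix \ref{app:compare}).
Part (a) shows that the loss in Theorem \ref{th:general} is caused by stability and not by the code.
Part (b) shows that, for large $K$, the committee tree is the better of the two decoders when the encoder is stable.
This reverses the ranking found in \cite{Mimura2006} for optimal encoding.

\section{distribution of codewords}

This section explains the two exponents informally; the proofs do not rely on it.

Once the first $\tau$ bits are known, the possible codewords of a stable encoder form a cloud of radius $\sigma_l=\sqrt{t_l(\tau)/2}$ in unit $l$.
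The cloud shrinks continuously to a point as $\tau$ grows.
Its entropy is at most about $n\sum_l\sigma_l^2\ln(e/\sigma_l^2)$.

A typical hyperplane $u_l^\mu=0$ cuts the cloud with probability of order $\sigma_l$.
In a parity tree, a cut in any one unit makes the output uncertain.
The encoder can therefore steer a typical output only after $\sum_l\sigma_l$ has dropped to order one.
At that moment the entropy left is $O(n)$, and it is largest when a few units hold all of it.
This accounts for the term $\sqrt{R/K}$.
The $2^{K-1}$ equivalent codewords do not help, because they contribute no extensive entropy.

A symmetric encoder has $\sigma_l=\sigma$ for all $l$, and would be left with much less entropy.
Preprocessing offers it a partial remedy.
Put $\kappa=\sigma\sqrt{\ln K}$.
The centre of the cloud can be chosen in advance so that, for $M'$ selected bits, all fields but one lie at distance $\kappa$ from zero.
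This costs each unit an entropy $M'\kappa$, so we need $M'\kappa\lesssim N/K$.
Fitting those bits uses the entropy of the cloud, so we also need $M'\lesssim N\kappa^2$.
The two conditions meet at $\kappa\sim K^{-1/3}$ and $M'\sim NK^{-2/3}$, and the logarithms cancel.

\section{conclusion}

We determined the order of the best gain of stable encoders for the parity tree.
At a fixed rate $R\le1$ and large $K$, it is $K^{-1/2}$ in general and $K^{-2/3}$ under permutation symmetry, while the gain of exhaustive search stays of order one.

These barriers concern stable encoders, with $K$ fixed as $N\to\infty$.
They are not lower bounds for all polynomial-time algorithms.
We have not optimized the constants, and our $K_0$ is very large.
It remains open to find the sharp constants, and to decide whether a symmetric stable encoder can reach the order $K^{-2/3}$ with polynomial-time preprocessing.

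\appendix

\section{Upper bounds on the gain}
\label{app:upper}

Throughout the appendices, $\eps=n/M=R/K\le1$, the function $h$ is the binary entropy in nats, and $Z,Z',Z_l$ are standard Gaussian variables.
The symbol $o(1)$ denotes a term that tends to zero in probability when $N\to\infty$ with all other parameters fixed.

\subsection{Smoothed outputs}

Fix a stable encoder and let $\vec m_\tau=\E[{\cal F}(\vec y)\,|\,y^1,\dots,y^\tau]$.
Then $1-t_l(\tau)=\E\langle\vec m_\tau,\vec m_\tau\rangle_l$.
So $t_l$ takes values in $[0,1]$, is nonincreasing, and vanishes at $\tau=M$.
Conditioning the pair $(\vec y,\vec y')$ at level $\tau$ on the agreement of the next bit, an event of probability $1/2$, gives the pair at level $\tau+1$.
Hence
\begin{equation}
|t_l(\tau+1)-t_l(\tau)|\le\sqrt{2\eta}=o(1).
\label{eq:cont}
\end{equation}

For $t\in(0,\infty)^K$ and $u\in\mathbb R^K$, define
\begin{equation}
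g_t(u)=\prod_{l=1}^K\erf\frac{u_l}{\sqrt{2t_l}}=\E\prod_{l=1}^K\sgn(u_l+\sqrt{t_l}Z_l),
\end{equation}
with independent $Z_l$.
Averaging $g_t$ over independent Gaussian shifts of variances $\Delta_l$ gives $g_{t+\Delta}$.
Fix a small $\delta>0$ and put $f_\tau=g_{t(\tau)/2+\delta}$, where $\delta$ is added to every component.

Complete the first $\tau$ bits of $\vec y$ to a full message twice, independently.
Let $\vec w_\tau\in\{0,\pm1\}^N$ be the midpoint of the two resulting codewords.
We set
\begin{equation}
B(\tau)=\frac1M\E\sum_{\mu\le\tau}y^\mu f_\tau(u^\mu(\vec w_\tau)),\quad
V(\tau)=\frac1M\E\sum_{\mu\le M}|f_\tau(u^\mu(\vec w_\tau))|,\quad
S(\tau)=\sum_{l=1}^K h\Big(\frac{t_l(\tau)}2\Big).
\end{equation}
Clearly $B(0)=0$ and $|B(\tau)|\le V(\tau)\le1$.

At the other end we have, w.h.p.,
\begin{equation}
|\theta-B(M)|\le o_\delta(1),
\label{eq:end}
\end{equation}
where $o_\delta(1)\to0$ as $\delta\to0$ with $K,R$ fixed.
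To see this, fix $b>0$ and $\vec s$.
The probability that $\min_l|u_l^\mu(\vec s)|\le\delta^{1/4}$ for at least $bM$ indices $\mu$ is at most $2^M(K\delta^{1/4})^{bM}$.
For small $\delta$ this allows a union bound over $\vec s$.
For every other index, $|\hat y^\mu(\vec s)-f_M(u^\mu(\vec s))|\le KP(|Z|>\delta^{-1/4})$.
Since $\vec w_M={\cal F}(\vec y)$, this proves (\ref{eq:end}).

\subsection{Comparison of two levels}

\begin{lemma}\label{le:step}
Fix $\lambda\in(0,1/2]$.
Uniformly in $0\le\tau'\le\tau\le M$,
\begin{equation}
|B(\tau)-B(\tau')|\le\frac{6\eps S(\tau')}{\lambda}+2\lambda\,[V(\tau)+V(\tau')]+o(1).
\end{equation}
\end{lemma}

The proof divides the cost of a union bound over centres among many nearly orthogonal replicas.
This device is taken from \cite{Subag2018,Huang2023}.

\medskip
\pf
{\it Step 1: a property of the inputs.}
Fix an integer $k\ge2$.
Let $t\le t'$ be vectors in $[0,1]^K$, and let $\vec\zeta\in\{0,\pm1\}^M$.
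Define
\begin{equation}
z^\mu(u)=\lambda\zeta^\mu g_{t/2+\delta}(u),\qquad
\psi^\mu(u^0,u)=z^\mu(u)-z^\mu(u)^2-\lambda\zeta^\mu g_{t'+\delta}(u^0).
\end{equation}
Call $(\vec m,\vec w^1,\dots,\vec w^k)$ admissible if the following conditions hold.
\begin{itemize}
\item[(i)] The coordinates of $\vec m$ lie in $[-1,1]\cap k^{-2}\mathbb Z$.
\item[(ii)] For all $l$ and $\alpha\ne\beta$, the overlaps $\langle\vec m,\vec m\rangle_l$, $\langle\vec m,\vec w^\alpha\rangle_l$ and $\langle\vec w^\alpha,\vec w^\beta\rangle_l$ are within $3k^{-2}$ of $1-t'_l$, and $\langle\vec w^\alpha,\vec w^\alpha\rangle_l$ is within $3k^{-2}$ of $1-t_l/2$.
\item[(iii)] There is $\vec s^0\in\{\pm1\}^N$ such that every $\vec w^\alpha$ is the midpoint of two points of $\{\pm1\}^N$, each differing from $\vec s^0$ in at most $n(t'_l/2+k^{-2})$ places of block $l$, for all $l$.
\end{itemize}
By the entropy bound for Hamming balls, the logarithm of the number of admissible tuples is at most
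\begin{equation}
N\ln(4k^2+2)+2kn\sum_l h\big(\min\{\tfrac12,\tfrac12t'_l+k^{-2}\}\big)
=kM\Big[2\eps\sum_l h(t'_l/2)+o_k(1)\Big].
\end{equation}
Here $o_k(1)\to0$ as $k\to\infty$, uniformly in $t'$.

Fix an admissible tuple and an index $\mu$.
Put $U^0=u^\mu(\vec m)$, $U^\alpha=u^\mu(\vec w^\alpha)$ and $\Phi=\exp\sum_\alpha\psi^\mu(U^0,U^\alpha)$.
As functions of the inputs, these fields are jointly Gaussian.
They are independent across units, and their covariances are the overlaps in (ii).

Suppose first that the overlaps equal their target values exactly.
Given $U^0$, the $U^\alpha$ are then independent Gaussian shifts of $U^0$ with variances $t'_l-t_l/2$.
The conditional mean of $z^\mu(U^\alpha)$ is $\bar z=\lambda\zeta^\mu g_{t'+\delta}(U^0)$.
Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, we get
\begin{equation}
\E[\Phi\,|\,U^0]\le[(1+\bar z)e^{-\bar z}]^k\le1.
\end{equation}

In general, interpolate linearly between the target covariance and the actual one.
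The first two derivatives of $\psi^\mu$ are bounded in terms of $K$ and $\delta$.
So the absolute values of all second derivatives of $\Phi$ sum to at most $C_{K,\delta}k^2\Phi$.
By Gaussian integration by parts and (ii), the derivative of $\ln\E\Phi$ along the interpolation is at most $2C_{K,\delta}$.
Hence $\ln\E\Phi\le2C_{K,\delta}$, independently of $k$.

The inputs are independent for different $\mu$.
Apply Markov's inequality and a union bound over the tuples, the $3^M$ vectors $\vec\zeta$, and $t,t'$ on the grid of spacing $1/n$.
W.h.p., for all of these simultaneously,
\begin{equation}
\frac1{kM}\sum_{\mu,\alpha}\psi^\mu(u^\mu(\vec m),u^\mu(\vec w^\alpha))\le2\eps\sum_l h(t'_l/2)+o_k(1).
\label{eq:uniform}
\end{equation}

{\it Step 2: the bits $\mu\le\tau'$.}
Fix inputs for which (\ref{eq:uniform}) holds.
Take $t=t(\tau)$ and $t'=t(\tau')$; rounding them down to the grid causes an error $o(1)$.
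Take $\zeta^\mu=y^\mu$ for $\mu\le\tau'$ and $\zeta^\mu=0$ otherwise, or the negative of this vector.
Let $\vec m$ be $\vec m_{\tau'}$ rounded to the nearest point allowed by (i).
Given the first $\tau'$ bits, draw independently $k$ copies $\vec w^\alpha$ of $\vec w_\tau$ and one more codeword $\vec s^0$.

The two codewords forming one $\vec w^\alpha$ have overlap distributed as $Q_l(\tau)$.
Every other pair among the $2k+1$ codewords has overlap distributed as $Q_l(\tau')$.
The overlaps of $\vec m_{\tau'}$ with itself and with these codewords are conditional expectations of $Q_l(\tau')$, so their variances are also at most $\eta$.
By Chebyshev's inequality, the tuple is admissible with probability $1-o(1)$.

Since $\psi^\mu$ is bounded and $f_\tau^2\le|f_\tau|$, averaging (\ref{eq:uniform}) for the two signs of $\vec\zeta$ gives
\begin{equation}
\Big|\frac1M\E\sum_{\mu\le\tau'}y^\mu f_\tau(u^\mu(\vec w_\tau))-A\Big|
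\le\frac{2\eps S(\tau')}\lambda+\lambda V(\tau)+o_k(1)+o(1).
\label{eq:old}
\end{equation}
The quantity $A=M^{-1}\E\sum_{\mu\le\tau'}y^\mu g_{t(\tau')+\delta}(u^\mu(\vec m))$ does not depend on $\tau$.

{\it Step 3: the bits $\tau'<\mu\le\tau$.}
Two codewords that are independent given the first $\tau'$ bits differ, on average, in a fraction $t_l(\tau')/2$ of block $l$.
Given those bits, the entropy of one codeword is unchanged by revealing the other.
It is therefore at most the entropy of their set of disagreements, which is at most $nS(\tau')$ by subadditivity and concavity.
So the conditional entropy of $\vec w_\tau$ is at most $2nS(\tau')$.
The same bound holds for its conditional mutual information with the bits $\tau'<\mu\le\tau$.

We now argue as in \cite{Russo2016}.
Write $f^\mu=f_\tau(u^\mu(\vec w_\tau))$ and $Y=\sum_{\tau'<\mu\le\tau}[\pm\lambda y^\mu f^\mu-\lambda^2(f^\mu)^2/2]$.
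If these bits were independent of $\vec w_\tau$, we would have $\E e^Y\le1$.
By the variational formula for relative entropy, the actual mean $\E Y$ is at most the conditional mutual information.
Hence
\begin{equation}
\Big|\frac1M\E\sum_{\tau'<\mu\le\tau}y^\mu f^\mu\Big|\le\frac{2\eps S(\tau')}\lambda+\frac\lambda2V(\tau).
\label{eq:new}
\end{equation}
Add (\ref{eq:old}), its special case $\tau=\tau'$, and (\ref{eq:new}).
The term $A$ cancels, and $k$ is arbitrary.
\done

\subsection{A uniform bound on smoothed outputs}

The next lemma limits what preprocessing can achieve.

\begin{lemma}\label{le:small}
Fix $a\in(0,1]$ and $\xi\ge2$.
W.h.p., for all $\vec w\in\{0,\pm1\}^N$ and all $\sigma\in[0,1]^K$ with $\sum_{l:\sigma_l\ge a}\sigma_l\ge\xi$,
\begin{equation}
\frac1M\sum_\mu|g_{\sigma^2+\delta}(u^\mu(\vec w))|\le Ce^{-c\sqrt\xi}+\frac{C\eps}{\min\{1,a\sqrt{\ln\xi}\}}.
\end{equation}
\end{lemma}

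\pf
Let ${\cal A}=\{l:\sigma_l\ge a\}$.
For $l\in{\cal A}$, round $\sigma_l$ down to a number $\tilde\sigma_l$ of the form $2^ia$ with $i\ge0$.
The number of pairs $({\cal A},\tilde\sigma)$ does not depend on $N$, so it suffices to treat one of them.

Put $z=\sqrt{(\ln\xi)/2}$.
Say that $l\in{\cal A}$ is a hit for $\mu$ if $|u_l^\mu(\vec w)|\le\tilde\sigma_lz$.
The factor of $|g_{\sigma^2+\delta}|$ belonging to a hit is at most
\begin{equation}
P(|Z|\le z)\le1-ce^{-z^2}=1-c\,\xi^{-1/2}.
\end{equation}

Fix $\vec w$.
The fields are independent centred Gaussians of variance at most one.
So the number of hits dominates a sum of independent Bernoulli variables with total mean $\Lambda=\frac12\sum_{l\in{\cal A}}\min\{1,\tilde\sigma_lz\}$.
This mean satisfies
\begin{equation}
\Lambda\ge c\,\xi,\qquad\Lambda\ge c\,|{\cal A}|\min\{1,a\sqrt{\ln\xi}\}.
\label{eq:Lambda}
\end{equation}

Call $\mu$ bad if it has fewer than $\Lambda/2$ hits.
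If $\mu$ is not bad, its term is at most $\exp(-c\Lambda\xi^{-1/2})\le e^{-c\sqrt\xi}$.
By Chernoff's bound, $\mu$ is bad with probability at most $e^{-\Lambda/8}$.
The number $\nu$ of bad indices therefore satisfies $\E e^{\Lambda\nu/16}\le\exp(Me^{-\Lambda/16})$.

Only the blocks in ${\cal A}$ affect $\nu$, and they take $3^{n|{\cal A}|}$ values.
Thus w.h.p., for every $\vec w$,
\begin{equation}
\frac\nu M\le\frac{16}\Lambda\big(e^{-\Lambda/16}+2\eps|{\cal A}|\big).
\end{equation}
Together with (\ref{eq:Lambda}), this proves the lemma.
\done

\subsection{Summation over levels}

Consider levels $M=\tau_{-1}\ge\tau_0\ge\dots\ge\tau_J$, which may depend on the inputs.
Suppose that $J$ and the positive numbers $S_j,v_j$ depend only on $K$ and $R$, and that w.h.p., for $0\le j\le J$,
\begin{equation}
S(\tau_j)\le S_j,\qquad\max\{V(\tau_j),V(\tau_{j-1})\}\le v_j\ \mbox{ unless }\tau_{j-1}=0.
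\label{eq:levels}
\end{equation}
Apply Lemma \ref{le:step} to consecutive levels with $\lambda=\min\{1/2,\sqrt{\eps S_j/v_j}\}$.
A step with $\tau_{j-1}=0$ contributes nothing.
Also $|B(\tau_J)|\le v_J$, because either $\tau_J=0$ or $V(\tau_J)\le v_J$.
Choosing $\delta$ small enough in (\ref{eq:end}), we obtain w.h.p.
\begin{equation}
\theta\le2v_J+C\sum_{j=0}^J\Big(\sqrt{\eps S_jv_j}+\eps S_j\Big).
\label{eq:chain}
\end{equation}
Below we write $\sigma_l(\tau)=\sqrt{t_l(\tau)/2}$ and $L=\ln(eK)$.
We use $h(\sigma^2)\le\sigma^2\ln(e/\sigma^2)\le2\sigma$.

\subsection{For a general stable encoder}

Let $S_j=2^j$, and let $\tau_j$ be the least $\tau$ with $S(\tau)\le S_j$.
If $j\ge1$ and $\tau_{j-1}>0$, then (\ref{eq:cont}) gives, w.h.p.,
\begin{equation}
S(\tau_j)\ge S(\tau_{j-1})\ge2^{j-2}.
\end{equation}

Suppose that $j\ge5$ and $S(\tau)\ge S_*:=2^{j-2}$, so that $8\le S_*\le K$.
Put $a^2=S_*/(8KL)$.
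The units with $\sigma_l<a$ contribute at most $Ka^2\ln(eKL)\le S_*/4$ to $S(\tau)$.
Hence $\sum_{l:\sigma_l\ge a}\sigma_l\ge S_*/4$, and Lemma \ref{le:small} applies with $\xi=S_*/4$.
It shows that (\ref{eq:levels}) holds with
\begin{equation}
v_j=Ce^{-c2^{j/2}}+C\eps\sqrt{\frac{KL}{2^j(j+1)}}.
\end{equation}
For $j<5$ this choice is valid because $V\le1$.

In (\ref{eq:chain}), the first part of $v_j$ produces a convergent series.
The remaining series are bounded by constant multiples of their last terms.
Thus
\begin{equation}
\theta\le C\sqrt\eps+C\eps\Big(\frac{KL2^J}{J+1}\Big)^{1/4}+C\eps2^J+2v_J.
\end{equation}
Let $J$ be the least integer with $2^J\ge K^{1/3}+C_1\ln^2(e/\eps)$.
For a large universal $C_1$ we have $e^{-c2^{J/2}}\le\sqrt\eps$.
Moreover $K\le2^{3J}$ and $L\le C(J+1)$.
It follows that
\begin{equation}
\theta\le C\big(\sqrt\eps+\eps2^J\big)\le C\big(\sqrt\eps+\eps K^{1/3}\big),
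\end{equation}
where the last step uses $\eps\ln^2(e/\eps)\le C\sqrt\eps$.
This is the upper bound of Theorem \ref{th:general}.

\subsection{For a symmetric stable encoder}

Let $J$ be the largest integer with $2^J\le K^{2/3}L^{-1/2}$.
For $K\ge K_0$ we have $cL\le J\le CL$.
Let $\tau_j$ be the least $\tau$ with $K\min_l\sigma_l(\tau)\le2^j$.
By symmetry, $S(\tau_j)\le Kh(4^j/K^2)+o(1)$, so we may take $S_j=3\cdot4^jL/K$.

If $j\ge3$ and $\tau_{j-1}>0$, then (\ref{eq:cont}) shows that all $\sigma_l$ are at least $2^{j-2}/K$ at both $\tau_j$ and $\tau_{j-1}$.
Lemma \ref{le:small}, with $\xi=2^{j-2}$ and $a=\xi/K$, gives (\ref{eq:levels}) with
\begin{equation}
v_j=Ce^{-c2^{j/2}}+\frac{C\eps K}{2^j\sqrt{j+1}}.
\end{equation}
The cases $j<3$ again follow from $V\le1$.
Summing as before,
\begin{equation}
\theta\le C\sqrt{\frac{\eps L}K}+C\eps\Big(\frac{2^JL}{\sqrt{J+1}}\Big)^{1/2}+\frac{C\eps4^JL}K+2v_J
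\le C\Big(\frac{\sqrt{RL}}K+RK^{-2/3}+e^{-cK^{1/4}}\Big).
\end{equation}
For $R\ge K^{-1/2}$, the first and third terms on the right are at most $CRK^{-2/3}$.
This is the upper bound of Theorem \ref{th:symmetric}.

\section{Encoders attaining the bounds}
\label{app:lower}

\subsection{Threshold rules}

All our encoders treat a unit $l$ in one of two ways.
Either its weights are kept constant, or they follow a threshold rule.
Such a rule is specified by a fixed index set $I_l$ of size $M_0\asymp n$, a threshold $r\ge0$, signs $\chi^\mu$, and a base vector $\vec s_l^\circ\in\{\pm1\}^n$.
The signs and the base vector may depend on the inputs, but not on the message.
The rule is
\begin{equation}
\phi_i=\frac1{\sqrt{M_0}}\sum_{\mu\in I_l}\chi^\mu y^\mu x_{li}^\mu,\qquad
s_{li}=\begin{cases}\sgn\phi_i,&|\phi_i|>r,\\ s^\circ_{li},&|\phi_i|\le r.\end{cases}
\label{eq:rule}
\end{equation}
Thus $s_{li}\ne s_{li}^\circ$ exactly when $s^\circ_{li}\phi_i<-r$.

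Let $\gamma_l(\tau)$ be the fraction of $I_l$ that lies in $\{1,\dots,\tau\}$.
By Bernstein's inequality and a union bound, w.h.p. all input entries are at most $\ln n$ in absolute value, and
\begin{equation}
\frac1{M_0}\sum_{\mu\in I_l,\ \mu\le\tau}x_{li}^\mu x_{li'}^\mu=\gamma_l(\tau)\,\delta_{ii'}+o(1)
\end{equation}
uniformly in $i,i',\tau$.
Fix such inputs, and let $\phi_i'$ be the sum in (\ref{eq:rule}) for the message $\vec y'$.
By the central limit theorem, $(\phi_i,\phi'_i)$ is asymptotically a standard Gaussian pair $(Z,Z')$ with correlation $\gamma_l(\tau)$.
The pairs belonging to two different $i$ are asymptotically independent.
Both statements hold uniformly in the indices and in $\tau$.
Consequently
\begin{equation}
{\rm Var}\,Q_l(\tau)=o(1),\qquad
t_l(\tau)=2P(\mbox{exactly one of $Z,Z'$ is below $-r$})+o(1).
\label{eq:curve}
\end{equation}
So these encoders are stable.
In the same way, the sets $T=\{i:s_{li}\ne s^\circ_{li}\}$ and $T'=\{i:|\phi_i|>r\}$ satisfy, in probability,
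\begin{equation}
|T|/n\to P(Z>r),\qquad|T'|/n\to2P(Z>r).
\label{eq:sizes}
\end{equation}

\subsection{The Hebb rule in one unit}
\label{app:hebb}

Set all weights of the units $2,\dots,K$ equal to $1$, and let $\chi^\mu$ be the product of their outputs.
In unit 1 use (\ref{eq:rule}) with $I_1=\{1,\dots,M\}$ and $r=0$.

The variables $\tilde x_i^\mu=\chi^\mu y^\mu x_{1i}^\mu$ are independent standard Gaussians, and $y^\mu\hat y^\mu$ is the sign of
\begin{equation}
\frac1{\sqrt n}\sum_{i=1}^n\tilde x_i^\mu\,\sgn\Big(\sum_{\mu'}\tilde x_i^{\mu'}\Big).
\label{eq:hebbfield}
\end{equation}
The summands are independent, with mean $\sqrt{2/(\pi M)}$ and second moment one.
For two different $\mu$, their covariance is $O(1/M)$.
So any two of the sums (\ref{eq:hebbfield}) converge to independent Gaussians with mean $\sqrt{2\eps/\pi}$ and variance one.

Chebyshev's inequality now gives (\ref{eq:hebb}), and hence $\theta\ge c\sqrt\eps$ w.h.p.
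For $K<K_0$ this proves the lower bound of Theorem \ref{th:general}, because then $\eps K^{1/3}\le C\sqrt\eps$.

\subsection{A symmetric encoder}

Let $K\ge K_0$ and $R\le K^{2/3}$.
We construct a symmetric stable encoder with $\theta\ge cRK^{-2/3}$ w.h.p., which completes the proofs of both theorems.
Put
\begin{equation}
b=\frac1{200},\qquad M_0=\lfloor bnK^{-2/3}\rfloor,\qquad\rho=\frac{K^{-2/3}}{\ln K},\qquad\kappa=8K^{-1/3}.
\end{equation}
Define $r$ by $P(Z>r)=\rho$.
For $K_0$ large, $r\ge\sqrt{\ln K}$, and $\rho n/M_0$ is smaller than any prescribed universal constant.
Let $I=\{1,\dots,KM_0\}$, noting that $KM_0\le bRK^{-2/3}M\le M$.
Let $I_l$ consist of the $\mu\in I$ with $\mu\equiv l\pmod K$.

{\it Preprocessing.}
Using only the inputs of unit $l$, choose $\vec s^\circ_l$ to violate as few as possible of the constraints
\begin{equation}
|u_l^\mu(\vec s^\circ)|\le\sqrt\rho\quad(\mu\in I_l),\qquad
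|u_l^\mu(\vec s^\circ)|>\kappa\quad(\mu\in I\setminus I_l).
\label{eq:base}
\end{equation}
We show that w.h.p. only $o(n)$ are violated, by the second moment method for even constraints \cite{Aubin2019}.
Let $p_\mu$ be the probability that a fixed vector satisfies constraint $\mu$.
Then
\begin{equation}
\sum_{\mu\in I}\frac{1-p_\mu}{p_\mu}\le\frac{2M_0}{\sqrt\rho}+KM_0\kappa\le\frac n4.
\end{equation}

An even function has no linear Hermite coefficient.
So two vectors with overlap $q$ both satisfy constraint $\mu$ with probability at most $p_\mu^2+q^2p_\mu(1-p_\mu)$.
For the number of solutions, the ratio of the second moment to the squared mean is therefore at most
\begin{equation}
\E e^{nq^2/4}\le\E e^{Z^2/4}=\sqrt2,
\label{eq:overlapmgf}
\end{equation}
where $q$ is the mean of $n$ independent uniform signs.
Hence a solution exists with probability at least $1/\sqrt2$.
The least number of violations changes by at most one when one input vector is replaced.
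By McDiarmid's inequality it is $o(n)$ w.h.p.

{\it Encoding.}
For $\mu\in I_l$, put $\chi^\mu=\prod_{l'\ne l}\sgn u_{l'}^\mu(\vec s^\circ)$ and $z^\mu=\chi^\mu y^\mu$.
Apply (\ref{eq:rule}) in every unit.
The functions $\gamma_l$ agree up to $O(1/n)$, so the encoder is symmetric by (\ref{eq:curve}).

A bit $\mu\in I_l$ is reproduced correctly if unit $l$ outputs $z^\mu$ and every other unit keeps the output it has at $\vec s^\circ$.
We fix $l$ and count the failures caused by this unit.
Probabilities are now over both the inputs and the message.
Note that $\vec z=(z^\mu)_{\mu\in I_l}$ is independent of the inputs of unit $l$.
The vector $\vec d=\vec s_l-\vec s_l^\circ$ equals $2\sgn\phi_i$ on $T\subset T'$ and vanishes elsewhere.
By (\ref{eq:sizes}), w.h.p. $|T|=(\rho+o(1))n$ and $|T'|\le3\rho n$.

{\it Failures on $I_l$.}
Write the $M_0\times n$ matrix with rows $\vec x_l^\mu$, $\mu\in I_l$, as $\vec z\vec\phi^{\top}/\sqrt{M_0}+W$.
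Given $\vec z$, the matrix $W$ is a Gaussian matrix with columns projected orthogonally to $\vec z$, and it is independent of $\vec\phi$.
We have
\begin{equation}
u_l^\mu(\vec s)=u_l^\mu(\vec s^\circ)+z^\mu\frac{\vec\phi\cdot\vec d}{\sqrt{M_0n}}+\frac{(W\vec d)^\mu}{\sqrt n},\qquad
\frac{\vec\phi\cdot\vec d}{\sqrt{M_0n}}\ge\frac{2r|T|}{\sqrt{M_0n}}\ge\sqrt{\frac\rho b}.
\label{eq:signal}
\end{equation}

The set $T'$ is determined by $\vec\phi$.
So w.h.p. the submatrix of $W$ with columns in $T'$ has operator norm at most $\sqrt{M_0}+\sqrt{3\rho n}+o(\sqrt n)\le\sqrt{2M_0}$.
This gives $\|W\vec d\|^2/n\le9\rho M_0$.
The last term of the field in (\ref{eq:signal}) thus exceeds $\frac12\sqrt{\rho/b}$ in absolute value for at most $36bM_0=0.18M_0$ indices.
Since $\sqrt\rho<\frac12\sqrt{\rho/b}$, unit $l$ outputs $z^\mu$ at every other $\mu\in I_l$ that satisfies (\ref{eq:base}).

{\it Failures on $I\setminus I_l$.}
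Condition on $\vec z$ and on the inputs of unit $l$ indexed by $I_l$.
This fixes $\vec\phi$ and leaves at most $2^{3\rho n}$ candidates for $\vec d$, one for each subset of $T'$.
The other inputs of unit $l$ remain independent standard Gaussians.
For a fixed candidate, $\vec x_l^\mu\cdot\vec d/\sqrt n$ has variance at most $12\rho$.
Its absolute value exceeds $\kappa$ with probability at most
\begin{equation}
2e^{-\kappa^2/(24\rho)}=2K^{-8/3}\le K^{-2}.
\end{equation}
The number $\nu$ of such $\mu\in I\setminus I_l$ satisfies $\E e^\nu\le e^{2M_0/K}$.
For $K_0$ large, a union bound shows that w.h.p. $\nu\le M_0/100$ for all candidates.
At every other $\mu\in I\setminus I_l$ that satisfies (\ref{eq:base}), unit $l$ keeps its output.

{\it The gain.}
Each unit spoils at most $(0.19+o(1))M_0$ bits, so w.h.p. at most a fifth of the bits in $I$ are wrong.
Hence, w.h.p. over the inputs, the mean fraction of errors in $I$ is at most $1/4$.
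The encoder does not read the bits outside $I$, so they contribute zero to $\theta$.
Therefore $\theta\ge KM_0/(2M)\ge cRK^{-2/3}$.

\section{Exhaustive search and the committee tree}
\label{app:compare}

To prove Proposition \ref{pr:compare}(a), put $\vartheta=\sqrt R/2$ and
\begin{equation}
{\cal Z}=2^{-N}\sum_{\vec s}\prod_\mu[1+\vartheta y^\mu\hat y^\mu(\vec s)].
\end{equation}
Its mean over the inputs and the message is one.
For $K\ge2$, the outputs of two codewords with overlaps $q_l$ have correlation
\begin{equation}
\prod_l\frac2\pi\arcsin q_l\le\prod_l|q_l|\le\frac1K\sum_lq_l^2.
\end{equation}
Since $M\vartheta^2/K=n/4$, inequality (\ref{eq:overlapmgf}) gives $\E{\cal Z}^2\le2^{K/2}$.
So ${\cal Z}\ge1/2$ with probability bounded below independently of $N$.

For $\zeta=\pm1$ we have $\ln(1+\vartheta\zeta)=\zeta\tanh^{-1}\vartheta+\frac12\ln(1-\vartheta^2)$.
For large $M$, the event ${\cal Z}\ge1/2$ therefore implies $\max_{\vec s}M^{-1}\sum_\mu y^\mu\hat y^\mu(\vec s)\ge\vartheta/3$.
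This maximum changes by at most $2/M$ when one bit and its inputs are replaced.
McDiarmid's inequality gives $\theta\ge\vartheta/4$ w.h.p.

For part (b), use (\ref{eq:rule}) in every unit with $I_l=\{1,\dots,M\}$, $\chi^\mu=1$ and $r=0$.
This encoder is stable and symmetric by (\ref{eq:curve}).
As in Appendix \ref{app:hebb}, the signs $y^\mu\sgn u_l^\mu$ are independent across units and asymptotically independent for any two bits.
Their limiting mean is $\beta=\erf\sqrt{\eps/\pi}$, and $c\sqrt{R/K}\le\beta\le K^{-1/2}$.

The mean of the majority of $K$ independent signs of mean $\beta$ vanishes at $\beta=0$.
For $0\le\beta\le K^{-1/2}$, its derivative is
\begin{equation}
K\binom{K-1}{(K-1)/2}\Big(\frac{1-\beta^2}4\Big)^{(K-1)/2}\ge c\sqrt K.
\end{equation}
Hence $\theta\ge c\beta\sqrt K\ge c\sqrt R$ w.h.p.

\begin{thebibliography}{99}
\bibitem{Murayama2003} T. Murayama and M. Okada, J. Phys. A {\bf 36}, 11123 (2003).
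\bibitem{Hosaka2002} T. Hosaka, Y. Kabashima, and H. Nishimori, Phys. Rev. E {\bf 66}, 066126 (2002).
\bibitem{Mimura2006} K. Mimura and M. Okada, {\it Statistical mechanics of lossy compression using multilayer perceptrons}, Phys. Rev. E {\bf 74}, 026108 (2006).
\bibitem{Mimura2011} K. Mimura, F. Cousseau, and M. Okada, {\it Belief propagation for error correcting codes and lossy compression using multilayer perceptrons}, arXiv:1102.1497.
\bibitem{Gamarnik2017} D. Gamarnik and M. Sudan, Ann. Probab. {\bf 45}, 2353 (2017).
\bibitem{Gamarnik2022} D. Gamarnik, E. C. K{\i}z{\i}lda\u{g}, W. Perkins, and C. Xu, {\it Algorithms and barriers in the symmetric binary perceptron model}, Proc. FOCS (2022).
\bibitem{Benedetti2025} M. Benedetti, A. Bogdanov, E. M. Malatesta, M. M\'ezard, G. Perrupato, A. Rosen, N. I. Schwartzbach, and R. Zecchina, {\it Overlap gap and computational thresholds in the square wave perceptron}, arXiv:2506.05197.
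\bibitem{Huang2021} B. Huang and M. Sellke, {\it Tight Lipschitz hardness for optimizing mean field spin glasses}, arXiv:2110.07847.
\bibitem{Subag2018} E. Subag, {\it Free energy landscapes in spherical spin glasses}, arXiv:1804.10576.
\bibitem{Huang2023} B. Huang and M. Sellke, {\it Algorithmic threshold for multi-species spherical spin glasses}, arXiv:2303.12172.
\bibitem{Huang2026} B. Huang, M. Sellke, and N. Sun, {\it Algorithmic threshold for high-dimensional projection pursuit I: general theory}, arXiv:2608.29416.
\bibitem{Montanari2026} A. Montanari and K. Zhou, {\it Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model}, arXiv:2606.28573.
\bibitem{Barkai1991} E. Barkai and I. Kanter, Europhys. Lett. {\bf 14}, 107 (1991).
\bibitem{Russo2016} D. Russo and J. Zou, {\it Controlling bias in adaptive data analysis using information theory}, Proc. AISTATS (2016).
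\bibitem{Aubin2019} B. Aubin, W. Perkins, and L. Zdeborov\'a, J. Phys. A {\bf 52}, 294003 (2019).
\end{thebibliography}

\end{document}
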